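# Utility Versus Worst Case Delay on Arbitrary Sample Paths: The Order-Optimal Tradeoff for Channel Models with Outages

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a single-hop wireless network with a fixed number of users, divisible data, and bounded but otherwise arbitrary arrivals and channels. Neely's persistent-service algorithm, tuned to $T$ and to a worst case delay $W$, comes within $O(\sqrt{T/W})$ of the $T$-slot lookahead utility. We attach a function $\kappa$ to each family of rate regions, and give a centralized algorithm that uses this family to achieve delay $W$ and long-run utility gap $O(\kappa(T/W))$ for all $T$ at once. If outages are possible and arrivals can reach the peak service rate, no causal policy has a smaller order of gap for sum throughput, for any $2\le T\le W$. The gap is $O(T/W)$ for fading multiple access channels and $O((T/W)\log(eW/T))$ for power-controlled parallel channels, even with a continuum of fading states. Every exponent between $1/2$ and $1$ is optimal for some model. A second parameter setting also retains Neely's long-run utility and delay bounds, up to constants. The $O(\kappa(T/W))$ bound extends to end-to-end delay in multi-hop networks, with no limit on hop count.**

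***Index Terms*— Opportunistic scheduling, worst case delay, Lyapunov optimization, converse bounds**

## I. INTRODUCTION

This paper asks how much utility a scheduler must give up in order to deliver all non-dropped data within $W$ slots, when traffic and channels follow no probability law. The benchmark is the $T$-slot lookahead utility of Neely [1][2]. Theorem 1 of [1] achieves worst case delay $O(V/\epsilon)$ and utility gap $O(T/V)$, against a benchmark that is required to offer each user service or drops at rate $\epsilon$. That requirement costs the benchmark order $\epsilon$ whenever the channels are down. Against the unrestricted benchmark, the resulting gap bound is $O(T/V+\epsilon)$. This is at best $O(\sqrt{T/W})$, and attaining it requires tuning $V$ and $\epsilon$ to $T$.

We show that the right answer depends on the shape of the rate regions, through a function $\kappa$ defined in Section II-C. One algorithm, which does not use $T$, has long-run gap $O(\kappa(T/W))$ (Theorem 1). For every model with an outage state and arrivals up to the peak service rate, this order is optimal for sum throughput when $2\le T\le W$ (Theorem 2). The table gives the delay that suffices for a small gap $\Delta$. The bound obtained from [1] is $O(T/\Delta^2)$ in every row.

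| Channel model (bounded rates) | Delay for gap $\Delta$ |
|---|---|
| Polymatroid regions, including fading multiple access | $O(T/\Delta)$ |
| Finitely many states, or finitely many rate vectors | $O(T/\Delta)$ |
| Parallel fading channels with a per-slot power budget | $O((T/\Delta)\log(1/\Delta))$ |
| Two-user time division with outages, rate set of dimension $\sigma\in[0,1]$ | $\Theta(T/\Delta^{1+\sigma})$ |
| Arbitrary | $O(T/\Delta^2)$ |

The closest work after [1] is by Liang and Modiano [3], who extend the tracking algorithm of Andrews and Zhang [4][5] to utility maximization. For a known window $T$ and a finite set of network events, they obtain regret and backlog $O(T)$, with constants that grow with the number of events, and they give an $\Omega(T)$ example. They do not treat deadlines. However, restarting their algorithm every $W$ slots is a natural route to gap $O(T/W)$, so we regard the finite case with known $T$ as implicit in [3]–[5]. What is new here is a rate for every family of regions, finite or not, a converse that matches it family by family, and achievability without knowing $T$. Hard deadlines are studied under other traffic models and benchmarks in [6][7], and adversarial networks with bandit feedback in [8].

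Several tools are borrowed. Auxiliary variables and virtual queues come from [1][9]. Our comparison of convex functions is an approximate form of relative smoothness [10]. The frame sizes are combined by exponential weights with one scale per expert, as in multi-scale online learning [11]. Rounding to actual rate vectors is a form of error diffusion [12]. The converse extracts a convex function from a martingale control problem, as in the Burkholder method [13]. Related control problems appear in repeated games with incomplete information, where Sandomirskiy [14], following Domansky and De Meyer–Marino, separates bounded from square-root growth of the value.

Section II gives the one-hop model, the algorithm, and the main theorem. Section III proves the converse, and Section IV treats multi-hop networks.

## II. FORMULATION FOR ONE-HOP NETWORKS

We use the model of [1] with real-valued data. There are $M$ FIFO queues, initially empty. On slot $t\in\{0,1,\ldots\}$ the controller sees the arrivals $A_m(t)$ and a channel state $S(t)\in\mathcal S$. It admits $R_m(t)\in[0,A_m(t)]$, offers to drop $D_m(t)\ge0$, and picks a rate vector $\mu(t)$ from a nonempty compact set $\mathcal R(S(t))$. Then
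$$Q_m(t+1)=\max[Q_m(t)-\mu_m(t)-D_m(t),0]+R_m(t). \tag{1}$$
The set $\mathcal R(S)$ need not be convex, and $\mathcal B(S)$ denotes its convex hull. The family $\{\mathcal R(S):S\in\mathcal S\}$ is the *channel model*. It is known to the controller, while the sample paths are arbitrary and unknown. A policy has *worst case delay* $W$ if all data admitted on slot $t$ is served or dropped by slot $t+W$.

User $m$ has a continuous, concave, non-decreasing utility $g_m$ with $g_m(0)=0$ and maximum slope $\nu_m$. Fix $\beta\ge1$. As in [1], the achieved utility is
$$U(t)\triangleq\sum_m[g_m(\overline r_m(t))-\beta\nu_m\overline d_m(t)],$$
where $\overline r_m(t)$ and $\overline d_m(t)$ are the averages of $R_m$ and $D_m$ over the first $t$ slots.

We choose units so that $\beta\nu_m\le1$, and so that arrivals, rates, and the constants $D_m^{max}$ below lie in $[0,1]$. If necessary, $g_m$ is extended to $[0,1]$ by a constant. The letter $C$ denotes constants that depend only on $M$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $[\cdot]^+$ for the entrywise positive part, and we set $1/0=\infty$.

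### A. Discussion of Packet Drops

Our controller sometimes drops a batch of data at once, whereas [1] limits drops to $D_m^{max}$ per slot. That limit can be respected if $D_m^{max}$ is at least the peak arrival rate of user $m$. One sets dropped data aside and discards it when its age reaches the delay bound. Data discarded together then arrived together, and no served data is affected.

### B. The T-Slot Lookahead Utility

Fix $\epsilon_m\in[0,D_m^{max}]$. Frame $k$ consists of the slots $kT,\ldots,kT+T-1$. Following [1, (10)–(14)], let $util_k^*(T)$ be the value of the problem below, in which $\tau$ ranges over frame $k$:
$$\begin{aligned}
\text{Maximize: }\;&\textstyle\sum_m\big[g_m\big(\frac1T\sum_\tau R_m(\tau)\big)-\beta\nu_md_m\big]\\
\text{Subject to: }\;&\textstyle\sum_\tau[R_m(\tau)-\mu_m(\tau)-d_m]\le0,\qquad \sum_\tau[\epsilon_m-\mu_m(\tau)-d_m]\le0,\\
&0\le d_m\le D_m^{max},\quad 0\le R_m(\tau)\le A_m(\tau),\quad \mu(\tau)\in\mathcal B(S(\tau)).
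\end{aligned}\tag{2}$$
We allow $\epsilon_m=0$. This gives the strongest benchmark, and the delay bound of [1] is infinite in that case.

### C. The Curvature Profile of a Channel Model

Let $h_S(p)\triangleq\max_{\mu\in\mathcal R(S)}p\cdot\mu$ be the max-weight value at weights $p$. It is convex, non-decreasing, positively homogeneous, and $\sqrt M$-Lipschitz.

A convex Lipschitz function $\Phi$ on a cube *$\delta$-dominates* a function $h$ if some convex function $G$, called a *witness*, satisfies
$$G\le\Phi-h\le G+\delta. \tag{3}$$
Adding a convex Lipschitz function to $\Phi$ preserves this property. If $\Phi-h$ is $a$-Lipschitz, the witness can be taken $a$-Lipschitz, by replacing it with $\inf_{p'}[G(p')+a|p-p'|]$. We always make this choice.

For $\eta>0$, define the *curvature profile*
$$\kappa(\eta)\triangleq\inf\{\eta\rho+\delta\}, \tag{4}$$
where the infimum is over all $\rho\ge1$ and $\delta\ge0$ such that a single $\rho$-Lipschitz convex function on $[0,1]^M$ $\delta$-dominates $h_S$ for every $S\in\mathcal S$. The profile is non-decreasing, with $\kappa(\eta)\ge\eta$ and $\kappa(2\eta)\le2\kappa(\eta)$.

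*Lemma 1:* (Profiles of Standard Models) Let $0<\eta\le1$.

(a) For every model and every $a>0$, the function $\frac a2|p|^2$ dominates all $h_S$ with $\delta=M/(2a)$. Hence $\kappa(\eta)\le C\sqrt\eta$.

(b) If $\mathcal S$ is finite, then $\kappa(\eta)\le|\mathcal S|\sqrt M\eta$. If $k$ fixed hyperplanes through the origin cut $[0,1]^M$ into cells on which every $h_S$ is linear, then $\kappa(\eta)\le(1+k\sqrt M)\eta$. This applies when all rate vectors lie in one finite set. It applies with $k=M(M-1)/2$ when every $\mathcal B(S)$ is a polymatroid.

(c) Suppose $\mu_m=a\log(1+s_m\pi_m)$, where $a>0$ is fixed, the gains $s_m\in[0,s^{max}]$ form the state, and the powers satisfy $\pi_m\ge0$ and $\sum_m\pi_m\le1$. Then $\kappa(\eta)=O(\eta\log(e/\eta))$, with a constant depending on $M$ and $a$.

(d) Suppose $M=2$ and the rate sets are $\{0\}$ and $\{(1,0),(0,s)\}$ for $s\in\Sigma\subseteq[1/4,3/4]$. If the largest $\xi$-separated subset of $\Sigma$ has $\Theta(\xi^{-\sigma})$ points as $\xi\to0$, then $\kappa(\eta)=\Theta(\eta^{1/(1+\sigma)})$.

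*Proof:* See Appendix A. □

In (d), a point gives $\sigma=0$, an interval gives $\sigma=1$, and self-similar Cantor sets give every value in between.

### D. Plans, Prices, and Targets

A *plan* for slot $t$ consists of admissions $R_m\in[0,A_m(t)]$, auxiliary variables $\gamma_m\in[0,1]$, drops $D_m^\circ\in[0,D_m^{max}]$, and a vector $\mu^\circ\in\mathcal B(S(t))$. Its *reward* and *imbalance* are
$$u\triangleq\sum_m[g_m(\gamma_m)-\beta\nu_mD^\circ_m],\qquad x\triangleq(R-\mu^\circ-D^\circ,\;\epsilon-\mu^\circ-D^\circ,\;\gamma-R).$$
Thus $x\in\mathbb R^n$ with $n=3M$, and $|x|\le b\triangleq2\sqrt n$. Superscripts $Q,Z,Y$ denote the three blocks of such a vector. For a *price* $p\in\mathcal P\triangleq[0,1]^n$, let
$$f_t(p)\triangleq\max_{\text{plans for slot }t}[u-p\cdot x].$$
This function is $b$-Lipschitz, and $|f_t|\le3n$.

A solution of (2), with $\gamma$ equal to the frame average of $R$, gives plans with total reward $T\,util_k^*(T)$ and total imbalance at most $0$ in each entry. Therefore
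$$\sum_{\tau\in\text{frame }k}f_\tau(p)\ge T\,util_k^*(T)\qquad\forall p\in\mathcal P. \tag{5}$$

Maximizing over each variable separately gives
$$f_t(p)=h_{S(t)}(p^Q+p^Z)+\sum_mA_m(t)[p_m^Y-p_m^Q]^++\chi(p),$$
where $\chi$ is convex, $C$-Lipschitz, and independent of $t$. If $\Phi$ $\delta$-dominates every $h_S$, homogeneity shows that
$$2\Phi\big(\tfrac12(p^Q+p^Z)\big)+\sum_m[p_m^Y-p_m^Q]^++\chi(p)$$
$2\delta$-dominates every possible $f_t$.

Fix an integer $H\ge1$. For each $T\in\{1,\ldots,H\}$ we can therefore choose a convex $\Phi_T$ on $\mathcal P$, with minimum $0$, that $\delta_T$-dominates every $f_t$ with a witness $G_{T,t}$. We can arrange that $\Phi_T$ and $G_{T,t}$ are $\rho_T$-Lipschitz, where $\rho_T\ge1$ and
$$\lambda_T/H+\delta_T\le C\kappa(T/H),\qquad\lambda_T\triangleq9nT\rho_T. \tag{6}$$
Put $f_{T,t}\triangleq\Phi_T-G_{T,t}-\delta_T$. By (3),
$$f_t-\delta_T\le f_{T,t}\le f_t. \tag{7}$$
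For $t=kT+j$ with $0\le j<T$, define the *target*
$$\begin{aligned}
F_T(t,p)\triangleq{}&\sum_{i=0}^{k-1}\min_{p'\in\mathcal P}\sum_{\tau\in\text{frame }i}f_{T,\tau}(p')+\sum_{\tau=kT}^{t-1}f_{T,\tau}(p)\\
&-T\Phi_T(p)-T\rho_T\big(\tfrac12|p|^2+|p|_1\big).
\end{aligned}$$
It depends only on slots before $t$. The term $T\Phi_T$ absorbs the curvature of the unfinished frame. It appears once, rather than once per frame, and this is the source of the improvement.

*Lemma 2:* (Targets) For all $T\le H$, all $t$, and all $p\in\mathcal P$:

(a) $F_T(0,p)\le0$ and $F_T(t+1,p)\le F_T(t,p)+f_t(p)$.

(b) $F_T(t,\cdot)$ is non-increasing in each entry and varies by at most $\lambda_T$ over $\mathcal P$. Moreover, $\exp(F_T(t,\cdot)/\lambda_T)$ is concave.

(c) $F_T(KT,p)\ge T\sum_{k=0}^{K-1}util_k^*(T)-KT\delta_T-\lambda_T$ for all $K\ge1$.

*Proof:* Passing from $t$ to $t+1$ adds $f_{T,t}(p)$ and, at the end of a frame, replaces a sum by its minimum. So (a) follows from (7) and $\Phi_T\ge0$.

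For (b), the function
$$\sum_{\tau=kT}^{t-1}f_{T,\tau}-T\Phi_T=-\sum_{\tau=kT}^{t-1}G_{T,\tau}-(T-j)\Phi_T-j\delta_T$$
is concave and $T\rho_T$-Lipschitz. Hence $F=F_T(t,\cdot)$ is non-increasing and $3\sqrt nT\rho_T$-Lipschitz, so it varies by at most $3nT\rho_T$. Along a segment parametrized by arc length, $F''\le-T\rho_T$ in the sense of measures, while $(F')^2/\lambda_T\le T\rho_T$. Thus
$$(e^{F/\lambda_T})''=\lambda_T^{-1}e^{F/\lambda_T}\big(F''+(F')^2/\lambda_T\big)\le0.$$

For (c), use (5) and (7), and note that the two subtracted terms in $F_T$ total at most $T\rho_T(\sqrt n+3n/2)\le\lambda_T$. □

### E. The Lyapunov Function and the Dynamic Algorithm

The algorithm has two parameters, the *epoch length* $H$ and a number $V\in[0,H]$. Its state consists of virtual queues $X\in\mathbb R_+^n$, a reference price $q\in\mathcal P$, scalars $c$ and $\Lambda$, the number $\theta$ of completed epochs, and rounding queues $E\in\mathbb R_+^M$. All start at $0$. When $V=0$ we instead fix $q=0$ and $\Lambda=-\infty$ for all time. The case $V=0$ suffices for the bound in terms of $\kappa$, and $V>0$ is used to retain the bounds of [1].

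Define the Lyapunov function $L_t(X,q,c)\triangleq\max_{p\in\mathcal P}J_t(X,q,c;p)$, where
$$\begin{aligned}
J_t(X,q,c;p)\triangleq{}&p\cdot(X-Vq)+\tfrac V2|q|^2+\max[c,\Lambda(t)]\\
&+\frac1H\sum_{T=1}^H\exp\Big(\frac{F_T(t,p)-c}{\lambda_T}-\theta\Big).
\end{aligned}\tag{8}$$

For rounding, choose $\delta_0$ and a convex, Lipschitz, non-decreasing $\Phi_0$ on $[0,1]^M$ with $\Phi_0(0)=0$, such that $\varphi(p)\triangleq\Phi_0(p)+\frac V2|p|^2$ $\delta_0$-dominates every $h_S$ and
$$\Phi_0(\mathbf 1)/H+\delta_0\le C\min[1/V,\kappa(1/H)]. \tag{9}$$
For the first bound, take $\Phi_0=0$ and use Lemma 1(a). For the second, take a nearly optimal function in (4), add $\rho|p|_1$, and subtract its value at $0$. We use the better of the two. Let
$$\psi(E)\triangleq\max_{p\in[0,1]^M}[p\cdot E-M\varphi(p)].$$

On slot $t$, after observing $A(t)$ and $S(t)$, compute the targets $F_T(t+1,\cdot)$. If $V>0$, set $\Lambda(t+1)=\Lambda(t)+f_t(q(t))-b^2/V$. Then perform these steps:

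- (Planning) Choose a plan, a price $q'\in\mathcal P$ with $|q'-q|\le b/V$, and a scalar $c'$ with $|c'-c|\le3n$, to minimize $L_{t+1}(X+x,q',c')-u$.
- (Admission and Dropping) Admit $R_m$ and drop $D_m^\circ$, as planned.
- (Transmission) Use the vector $\mu\in\mathcal R(S(t))$ that minimizes $\psi(E+\mu^\circ-\mu)$.
- (Queue Updates) Set $X\leftarrow[X+x]^+$, $E\leftarrow[E+\mu^\circ-\mu]^+$, $q\leftarrow q'$, and $c\leftarrow c'$.
- (Clearing) If $H$ divides $t+1$, let $w=[X-Vq]^+$ and $w^E=[E-MV\mathbf 1]^+$. Subtract $w$ from $X$ and $w^E$ from $E$, and increase $\theta$ by $1$. Drop up to $w_m^Q+w_m^Z+w_m^E+1$ units from the head of queue $m$.

The full amount offered in a clearing step is counted in $D_m(t+1)$, which is consistent with (1). Quantities at time $t$ are measured after any clearing step that precedes slot $t$.

*Lemma 3:* (Drift) Planning and the queue updates together increase the Lyapunov function by at most $u$. A clearing step decreases it by at least $|w|_1$.

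*Proof:* The expression $J_{t+1}(X+x,q',c';p)-u$ is continuous and is convex in the decision variables. It is concave in $p$ by Lemma 2(b), and both domains are compact and convex. By the minimax theorem, it suffices to find, for each fixed $p$, a decision with
$$J_{t+1}(X+x,q',c';p)-u\le J_t(X,q,c;p). \tag{10}$$
Choose a plan with $u-p\cdot x=f_t(p)$, and put $c'=c+f_t(p)$. By Lemma 2(a), no exponential term increases. This proves (10) when $V=0$.

When $V>0$, let $r=|p-q|$, and obtain $q'$ by moving $q$ a distance $\min[r,b/V]$ toward $p$. Since $f_t$ is $b$-Lipschitz,
$$\max[c',\Lambda(t+1)]\le\max[c,\Lambda(t)]+f_t(p)+[br-b^2/V]^+.$$
The terms of (8) that involve $q$ equal $\frac V2|p-q|^2-\frac V2|p|^2$. They do not increase if $r\le b/V$, and they decrease by $br-b^2/(2V)$ otherwise. Thus (10) holds.

Next, $L(X^+,q,c)\le L(X,q,c)$ for any real vector $X$. Indeed, given $p$, let $p'$ be $p$ with zeros in the entries where $X$ is negative. Then $p\cdot X^+=p'\cdot X$, and all other terms of (8) are non-increasing in the price.

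For a clearing step, let $p^w$ be the indicator vector of the entries where $X>Vq$. Before the step, $p^w\cdot(X-Vq)=|w|_1$. After it, $p\cdot(X-Vq)\le0$ for every $p$. By Lemma 2(b),
$$F_T(t+1,p)/\lambda_T-1\le F_T(t+1,p^w)/\lambda_T.$$
So the new value of $J$ at any $p$ is at most its old value at $p^w$, minus $|w|_1$. □

*Lemma 4:* (Rounding) Each queue update increases $\psi(E)$ by at most $M\delta_0$. The sum $\Omega(t)$ of $|w^E|_1$ over all clearing steps up to time $t$ satisfies
$$\Omega(t)\le Ct\min[1/V,\kappa(1/H)].$$

*Proof:* Let $S=S(t)$, and let $G$ be a witness for $\varphi-h_S$. By the minimax theorem and (3), some $y\in\mathcal B(S)$ satisfies
$$\max_p[p\cdot E-Mp\cdot y-MG(p)]=\max_p[p\cdot E-Mh_S(p)-MG(p)]\le\psi(E)+M\delta_0.$$
By Carathéodory's theorem, $(My+\mu^\circ)/(M+1)$ is a convex combination of at most $M+1$ points of $\mathcal R(S)$. One of these, say $\mu$, has weight at least $1/(M+1)$. Hence $My+\mu^\circ=\mu+My'$ for some $y'\in\mathcal B(S)$. Since $p\cdot y'-\varphi(p)\le-G(p)$,
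$$p\cdot(E+\mu^\circ-\mu)-M\varphi(p)\le p\cdot E-Mp\cdot y-MG(p)\le\psi(E)+M\delta_0.$$
Taking a positive part does not change $\psi$, because $\varphi$ is non-decreasing. This proves the first claim.

Now let $\psi^\circ(E)=\max_{p\in[0,1]^M}[p\cdot E-\frac{MV}2|p|^2]$. Then $\psi\le\psi^\circ\le\psi+M\Phi_0(\mathbf 1)$, so $\psi^\circ$ grows by at most $M(\Phi_0(\mathbf 1)+H\delta_0)$ within an epoch. This function is separable and has slope $1$ in each entry that exceeds $MV$. Clearing therefore reduces it by exactly $|w^E|_1$. It starts at $0$ and is never negative, so (9) gives the second claim. □

### F. Bounded Queues and Delay

*Lemma 5:* (Worst Case Delay) Each backlog is at most $H+(M+1)V$. If $V=0$, the worst case delay is at most $H$. If $V>0$ and $\epsilon_m>0$, the worst case delay in queue $m$ is at most $2H+2(M+1)V/\epsilon_m$.

*Proof:* Between clearing steps, (1) gives $Q_m(t+1)\le\max[Q_m(t)+R_m-\mu_m-D_m^\circ,1]$. On the same slot, $X_m^Q+E_m$ changes by at least $R_m-\mu_m-D_m^\circ$. By induction, $Q_m\le X_m^Q+E_m+1$ at all times. Just after each clearing step,
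$$Q_m\le X_m^Q+E_m\le(M+1)V,\qquad X_m^Z+E_m\le(M+1)V. \tag{11}$$
This gives the backlog bound. If $V=0$, every clearing step empties the queue, so the delay is at most $H$.

Suppose $V>0$ and $\epsilon_m>0$. On each slot, $X_m^Z+E_m$ changes by at least $\epsilon_m-\mu_m-D_m^\circ$. At a clearing step it falls by no more than the drop offered there. Consider the $k$ epochs after some clearing step, including their own clearing steps. By (11), the service and drops offered in these epochs total at least $\epsilon_mkH-(M+1)V$.

For $k=\lceil2(M+1)V/(\epsilon_mH)\rceil$, this total is at least $(M+1)V$. Under FIFO it removes all data present at the start of these epochs. Any data meets its first clearing step within $H$ slots, so the delay is at most $(k+1)H$. □

### G. Algorithm Performance

*Theorem 1:* Fix any channel model, any $\epsilon_m\in[0,D_m^{max}]$, an integer $H\ge1$, and $V\in[0,H]$. The above algorithm has the following properties, with $C$ depending only on $M$.

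(a) On every sample path, each backlog is at most $H+(M+1)V$. The worst case delay in queue $m$ is at most $H$ if $V=0$, and at most $2H+2(M+1)V/\epsilon_m$ if $V>0$ and $\epsilon_m>0$.

(b) On every sample path, for all positive integers $K,T$ with $KT\ge H\log(eH)$,
$$U(KT)\ge\frac1K\sum_{k=0}^{K-1}util_k^*(T)-C\min\Big[\frac TV,\;\kappa\Big(\frac TH\Big)\Big]-\frac{MV}{KT}.$$

(c) If $V>0$ and $[A(t),S(t)]$ is i.i.d. over slots, then with probability 1,
$$\liminf_{t\to\infty}U(t)\ge util^*-C/V.$$

In (c), ties are broken measurably, and $util^*$ is the infinite horizon optimum used in [1]. Equivalently [9], it is the supremum of $\sum_m[g_m(\mathbb ER_m)-\beta\nu_m\mathbb ED_m]$ over stationary randomized decisions with $0\le D_m\le D_m^{max}$ and $\mathbb E[\mu_m+D_m]\ge\max[\mathbb ER_m,\epsilon_m]$.

Two parameter settings are of interest.

- With $V=0$, $\epsilon_m=0$, and $H=W$, the delay is at most $W$. The gap to the unrestricted benchmark is at most $C\kappa(T/W)$ for all $T$ simultaneously. If the model is unknown, one can run the algorithm for the family of all nonempty compact subsets of $[0,1]^M$. By Lemma 1(a), the gap is then $O(\sqrt{T/W})$ for all $T\le W$ at once.
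- With $V\ge1$, $\epsilon_m>0$, and $H=\lceil V/\max_m\epsilon_m\rceil$, the delay is $O(V/\epsilon_m)$, as in [1]. The long-run utility bounds of [1, Theorem 1] are retained up to constants, with $T/V$ improved to $\min[T/V,\kappa(T/H)]$.

These gains have costs. The backlog bound is $O(V+H)$ rather than the $O(V)$ of [1]. Each slot also requires a centralized saddle point computation and an optimization over $\mathcal R(S(t))$, and we make no claim about their running time.

### H. Proof of Theorem 1

Part (a) is Lemma 5. For the rest, define the net reward
$$\Gamma(t)\triangleq\sum_{\tau<t}u(\tau)-\sum_{\text{clearings up to }t}|w|_1-\big|[X(t)-Vq(t)]^+\big|_1.$$

We first compare $\Gamma(t)$ with $U(t)$. The update of $X^Y$ gives
$$\sum_{\tau<t}[\gamma_m(\tau)-R_m(\tau)]\le\sum_{\text{clearings}}w_m^Y+[X_m^Y(t)-Vq_m^Y(t)]^++V.$$
Since $g_m$ is concave, non-decreasing, and $1$-Lipschitz, $\sum_{\tau<t}g_m(\gamma_m(\tau))$ exceeds $t\,g_m(\overline r_m(t))$ by at most the right-hand side. Each unit dropped in a clearing step costs $\beta\nu_m\le1$, and there are at most $t/H$ such steps. Hence
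$$tU(t)\ge\Gamma(t)-MV-Mt/H-\Omega(t).$$
Using Lemma 4 and $1/H\le\min[1/V,\kappa(1/H)]$, we obtain
$$U(t)\ge\Gamma(t)/t-C\min[1/V,\kappa(1/H)]-MV/t. \tag{12}$$

Next we bound $\Gamma(t)$. By Lemma 2(a), $L_0\le1$. Sum Lemma 3 over time, and bound $L_t$ from below by evaluating (8) at the indicator vector of the entries where $X(t)>Vq(t)$. For every $T\le H$, this gives
$$\Gamma(t)+1\ge\max[c,\Lambda(t)]+\frac1H\exp\Big(\frac{\min_pF_T(t,p)-c}{\lambda_T}-\theta\Big). \tag{13}$$

Let $t=KT\ge H\log(eH)$ with $T\le H$. For all real $F$ and $c$, and all $\lambda>0$, minimizing over $c$ shows that
$$c+H^{-1}e^{(F-c)/\lambda}\ge F-\lambda\log(H\lambda).$$
Apply this to (13), using Lemma 2(c) and $\theta\le t/H$:
$$\Gamma(t)\ge T\sum_{k<K}util_k^*(T)-t\delta_T-\lambda_T\big(1+t/H+\log(H\lambda_T)\big)-1.$$
By (6) and Lemma 1(a), $1\le\lambda_T\le CH$. Thus $1+\log(H\lambda_T)\le C\log(eH)\le Ct/H$. Using (6) again,
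$$\frac{\Gamma(t)}t\ge\frac1K\sum_{k<K}util_k^*(T)-C\kappa(T/H). \tag{14}$$

If $V>0$, then (13) also gives $\Gamma(t)\ge\Lambda(t)-1$. For $\tau$ in frame $k$ we have $|q(\tau)-q(kT)|\le Tb/V$, and hence $f_\tau(q(\tau))\ge f_\tau(q(kT))-Tb^2/V$. Summing and using (5),
$$\frac{\Gamma(t)}t\ge\frac1K\sum_{k<K}util_k^*(T)-\frac{(T+1)b^2}V-\frac1t. \tag{15}$$
Since $t\ge H\ge V$, inequalities (12), (14), and (15) prove (b) for $T\le H$.

If $T>H$, the minimum in (b) is at least $1$. Every lookahead utility lies in $[-M,M]$, so the case $T=1$ gives $U(t)\ge-C-MV/t$. This implies (b) after enlarging $C$.

For (c), take any stationary decision that is feasible in the definition of $util^*$, and set $\gamma_m=\mathbb ER_m$. This is a random plan with $\mathbb Ex\le0$. It follows that $\mathbb Ef_\tau(p)\ge util^*$ for each fixed $p\in\mathcal P$. Because $q(\tau)$ depends only on earlier slots, the conditional mean of $f_\tau(q(\tau))$ given those slots is at least $util^*$. The strong law for bounded martingale differences gives $\liminf_t\Lambda(t)/t\ge util^*-b^2/V$ with probability 1. Now use $\Gamma(t)\ge\Lambda(t)-1$ and (12). □

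## III. A CONVERSE FOR MODELS WITH OUTAGES

An *outage state* is one with $\mathcal R(S)=\{0\}$.

*Theorem 2:* Consider any channel model with an outage state. Suppose that the supremum of all rates is $1$ and that arrivals may take any value in $[0,1]^M$. Let $g_m(r)=r$, $\beta=1$, $\epsilon_m=0$, and $2\le T\le W$. There is a random input, made of i.i.d. cycles of $2\lceil W/T\rceil$ frames, such that every causal policy with worst case delay $W$ satisfies
$$\mathbb E\Big[\frac1K\sum_{k=0}^{K-1}util_k^*(T)-U(KT)\Big]\ge\frac{\kappa(T/W)}{96\sqrt M}$$
whenever $KT$ is the end of a cycle. The policy may be randomized, and it may know $T$ and the input distribution.

The proof uses the fact that (2) balances arrivals and service over a whole frame, regardless of their order within it.

### A. Price Trees

A *price tree* is a finite rooted tree with a price $p\in[0,1]^M$ at each node. Each internal node has a probability distribution on its children, under which the next price $p'$ satisfies $\mathbb Ep'\ge p$ entrywise. An internal node may be *labeled* with a state $S$. Its *gain* is then $\mathbb Eh_S(p')-h_S(p)$, which is non-negative. Unlabeled nodes have gain $0$.

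Let $\mathcal G(\ell)$ be the supremum of the expected total gain along the random path from the root, over all trees with at most $\ell$ labeled nodes on each path. Clearly $\mathcal G(\ell)\le\ell M$. A single move from $0$ to a unit coordinate vector shows that $\mathcal G(\ell)\ge1$.

*Lemma 6:* For every integer $\ell\ge1$, we have $\kappa(1/\ell)\le4\sqrt M\,\mathcal G(\ell)/\ell$.

*Proof:* Write $\mathcal G=\mathcal G(\ell)$ and $\delta=\mathcal G/\ell$. In an arbitrary price tree, let $I$ be the number of labeled nodes visited. Cut the path into blocks of $\ell$ labeled nodes. Given that a block is reached, its expected gain is at most $\mathcal G$. So the expected total gain is at most $\mathcal G\,\mathbb E\lceil I/\ell\rceil\le\mathcal G+\delta\,\mathbb EI$. Therefore
$$\Phi(p)\triangleq-\sup_{\text{trees rooted at }p}\mathbb E[\text{total gain}-\delta I]$$
takes values in $[-\mathcal G,0]$.

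Let $p'$ be a finitely supported random price with $\mathbb Ep'\ge p$. Attach nearly optimal trees to the values of $p'$, below a new root at $p$. Leaving the root unlabeled gives $\Phi(p)\le\mathbb E\Phi(p')$. Hence $\Phi$ is convex and non-decreasing. Labeling the root with $S$ gives
$$(\Phi-h_S)(p)\le\mathbb E(\Phi-h_S)(p')+\delta.$$
Let $G_S(p)$ be the infimum of $\mathbb E(\Phi-h_S)(p')$ over finitely supported $p'$ with mean $p$. Then $G_S$ is convex and $G_S\le\Phi-h_S\le G_S+\delta$.

It remains to obtain a Lipschitz function. By convexity and monotonicity, every coordinate slope of $\Phi$ within $[0,1/2]^M$ lies in $[0,2\mathcal G]$. So $2\Phi(p/2)$ is $2\sqrt M\mathcal G$-Lipschitz on $[0,1]^M$. By homogeneity, it $2\delta$-dominates each $h_S$, with witness $2G_S(p/2)$. Substituting into (4) proves the lemma. □

### B. Proof of Theorem 2

Let $\ell=\lceil W/T\rceil$ and $T'=\lfloor T/2\rfloor\ge T/3$. Take a tree with at most $\ell$ labels per path and expected gain at least $\mathcal G(\ell)/2$. A cycle follows one random path in this tree. Unlabeled nodes take no time. A node with price $p$ and label $S$ produces one frame:

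- The first $T'$ slots have state $S$ and no arrivals.
- The next price $p'$ is then drawn. The next $T'$ slots are outages, each with the same arrival vector $A\in\mathcal R(S)$, chosen so that $p'\cdot A=h_S(p')$.
- Any remaining slot is an outage with no arrivals.

After a leaf is reached, the cycle is filled to $2\ell$ frames with outages and no arrivals.

The lookahead policy is credited with all arrivals, since it can use the rate vector $A$ on the first $T'$ slots of each frame. A causal policy with delay $W$ holds no data at the end of a cycle, because the last $\ell T\ge W$ slots have no arrivals. Its total utility is thus at most the amount it delivers.

Let $O\ge0$ be the vector of data that has arrived in the current cycle and has not been delivered, including data rejected or dropped. At an unlabeled node, $\mathbb E[p'\cdot O]\ge p\cdot O$.

At a labeled node, let $y$ be the vector delivered during the frame. Then $y\le O$ and $p\cdot y\le T'h_S(p)$. Also, $y$ is fixed before $p'$ is drawn. Conditioning on everything before that draw, the new vector $O'=O-y+T'A$ satisfies
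$$\begin{aligned}
\mathbb E[p'\cdot O']&\ge p\cdot(O-y)+T'\,\mathbb Eh_S(p')\\
&\ge p\cdot O+T'\big(\mathbb Eh_S(p')-h_S(p)\big).
\end{aligned}$$
Prices are at most $1$, so the expected undelivered data per cycle is at least $T'\mathcal G(\ell)/2$. Dividing by $2\ell T$ gives a gap of at least $\mathcal G(\ell)/(12\ell)$. Finally, $T/W\le2/\ell$, so Lemma 6 gives
$$\kappa(T/W)\le2\kappa(1/\ell)\le8\sqrt M\,\mathcal G(\ell)/\ell.\qquad\square$$

For a deterministic policy, choosing a worst realization in each successive cycle gives a single sample path on which the same bound holds.

## IV. MULTI-HOP NETWORKS

Now let there be $N$ nodes and $M$ sessions, as in [1, Section III]. The sets $\mathcal R(S)\subseteq[0,1]^{N_L}$ contain rate vectors for the $N_L=N(N-1)$ directed links, and $\kappa$ is the profile of this family. Each link rate can be divided among sessions. Session $m$ may use any prescribed set of links $\mathcal L^{(m)}$, and this set may contain cycles. Data leaves the network at its destination. At every other node $i$, the queue is initially empty and satisfies
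$$Q_i^{(m)}(t+1)\le\max\Big[Q_i^{(m)}(t)-\sum_j\mu_{ij}^{(m)}(t)-D_i^{(m)}(t),0\Big]+\sum_j\mu_{ji}^{(m)}(t)+1_{\{i=source(m)\}}R_m(t). \tag{16}$$

In $U(t)$ and $util_k^*(T)$, drops are now summed over nodes. The lookahead problem requires that, at each queue, the total inflow over a frame be at most the total outflow plus drops. We impose no $\epsilon$ constraint on it. In this section, $C$ depends on $N$ and $M$.

*Theorem 3:* For every integer $W\ge1$ there is a centralized causal algorithm, using the channel model but not $T$, with worst case end-to-end delay $W$. On every sample path, and for all $K,T$ with $KT\ge W\log(eW)$, it achieves
$$U(KT)\ge\frac1K\sum_{k=0}^{K-1}util_k^*(T)-C\kappa(T/W).$$

*Proof:* Take $V=0$ and $H=W$. A plan now includes drops at each queue and session flows on allowed links, whose sum on each link is at most the planned rate $\mu^\circ_{ij}$. Its imbalance has the entries $\gamma_m-R_m$, and one entry per queue equal to planned inflow minus planned outflow and drops.

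Give each destination price $0$ for its own session, and define the backpressure weights
$$\omega_{ij}(p)\triangleq\max_{m:(i,j)\in\mathcal L^{(m)}}[p_i^{(m)}-p_j^{(m)}]^+\in[0,1],$$
with an empty maximum equal to $0$. Then
$$f_t(p)=h_{S(t)}(\omega(p))+\sum_mA_m(t)\big[p_m^Y-p_{source(m)}^{(m)}\big]^++\chi(p),$$
where $\chi$ is again convex, $C$-Lipschitz, and independent of $t$.

Suppose a $\rho$-Lipschitz $\Phi$ $\delta$-dominates every $h_S$, with witnesses $G_S$. Adding $(\rho+\sqrt{N_L})\sum_{ij}\omega_{ij}$ to both $\Phi$ and $G_S$ preserves (3) and makes both functions non-decreasing. Since each $\omega_{ij}$ is convex, $\Phi\circ\omega$ and $G_S\circ\omega$ are convex and $C\rho$-Lipschitz. So functions satisfying (6) exist as before. Inequality (5), Lemmas 2 and 3, and the bound (14) then hold with the same proofs, once the range of $c'$ is enlarged to cover the new bound on $|f_t|$.

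Round the link rates as in Lemma 4, with $N_L$ in place of $M$. Since $V=0$, we have $\psi^\circ(E)=|E|_1$. The proof of that lemma therefore gives $|E|_1\le E^{max}\triangleq CH\kappa(1/H)$ at all times.

Each link keeps a FIFO list of the planned session flows that it has not yet offered. On each slot it appends the new planned flows and offers its actual rate to the head of the list. By induction, the total amount listed is at most $E_{ij}$. So, over any interval within an epoch, the planned and offered flows of a session on a link differ by at most $E^{max}$.

At each clearing step, empty all lists and drop all data in the network. The end-to-end delay is then at most $H$. To bound the loss, let $y(t)$ be the offered inflow minus the offered outflow and drops at some queue. The inflow on one slot is at most $N$, so (16) gives $Q(t+1)\le\max[Q(t)+y(t),N]$. The backlog at the end of an epoch is therefore at most $N$ plus the largest sum of $y$ over a final interval of that epoch, possibly empty. The same maximum for the planned imbalance is exactly the corresponding entry of $X$.

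Thus a clearing step drops at most $|w|_1+C(1+E^{max})$ units, where only the entries of $w$ for actual queues are counted. Hence (12) holds with $V=0$. Combining it with (14) proves the theorem for $T\le H$, and the case $T>H$ follows as before. □

## V. CONCLUSIONS

For one-hop models with outages and a fixed number of users, the optimal sum-throughput gap to $T$-slot lookahead under worst case delay $W$ is $\Theta(\kappa(T/W))$, provided that $2\le T\le W$ and arrivals can reach the peak service rate. The upper bound holds for all channel models and all utilities considered in [1], for every $T$ at once, and over multiple hops. The square-root tradeoff is unavoidable for time division over an interval of rates, but it can be improved substantially for multiple access and power-controlled channels. We have not determined the best dependence on $M$, and we have not treated distributed implementation or the approximate max-weight decisions allowed in [1, Theorem 2].

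## VI. APPENDIX A — PROOF OF LEMMA 1

(a) Let $\tilde h(p)=\inf_{z\in\mathbb R^M}[h_S(z)+\frac a2|p-z|^2]$. Since $h_S$ is $\sqrt M$-Lipschitz, $h_S-M/(2a)\le\tilde h\le h_S$. The function $\frac a2|p|^2-\tilde h(p)$ is a supremum of affine functions, so it is convex. Subtracting $M/(2a)$ from it gives a witness. Now take $a=\eta^{-1/2}$ and $\rho=a\sqrt M$.

(b) For finite $\mathcal S$, take $\Phi=\sum_Sh_S$. For $k$ distinct hyperplanes with unit normals $v_i$, take $\Phi(p)=\sqrt M\sum_i[v_i\cdot p]^+$.

The gradients of $h_S$ on two cells that share a wall in hyperplane $i$ differ by a multiple of $v_i$. This difference has length at most $\sqrt M$, because both gradients lie in $[0,1]^M$. Along a segment that crosses the hyperplanes one at a time, each slope jump of $h_S$ is thus at most the corresponding jump of $\Phi$. So $\Phi-h_S$ is convex on such segments, and on all segments by continuity. Hence $\delta=0$ is feasible.

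For a finite set of rate vectors, use the hyperplanes $(\mu-\mu')\cdot p=0$ with $\mu\ne\mu'$. For a polymatroid, the greedy algorithm maximizes $p\cdot\mu$ at a vertex that depends only on the order of the non-negative weights, so the hyperplanes $p_i=p_j$ suffice. A Gaussian multiple access region with given powers and gains is a polymatroid. See [15] for these two facts.

(c) By Lagrange duality, $h_S(p)=\inf_{\lambda>0}[\lambda+\sum_m\phi_{m,\lambda}(p_m)]$, where
$$\phi_{m,\lambda}(z)=\max_{\pi\ge0}[az\log(1+s_m\pi)-\lambda\pi],\qquad\phi_{m,\lambda}'(z)=a[\log(as_mz/\lambda)]^+.$$
The derivative of $az\log z-\phi_{m,\lambda}(z)$ is non-decreasing. Hence $a\sum_mp_m\log p_m-h_S(p)$ is a supremum of convex functions, and so it is convex.

Take $\Phi(p)=a\sum_m(p_m+\eta)\log(p_m+\eta)$. This function is $O(\log(e/\eta))$-Lipschitz, and it differs from $a\sum_mp_m\log p_m$ by $O(\eta\log(e/\eta))$ uniformly on the cube. It therefore dominates every $h_S$ with $\delta=O(\eta\log(e/\eta))$.

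(d) Here $h_s(p)=\max[p_1,sp_2]$. Put $\xi=\frac12\eta^{1/(1+\sigma)}$, and let $\Sigma'$ be a largest $\xi$-separated subset of $\Sigma$. Every point of $\Sigma$ is within $\xi$ of $\Sigma'$. So the $|\Sigma'|$-Lipschitz function $\sum_{s\in\Sigma'}h_s$ $2\xi$-dominates every $h_s$, as well as the zero function. Thus $\kappa(\eta)\le\eta|\Sigma'|+2\xi$.

Conversely, suppose a $\rho$-Lipschitz convex $\Phi$ $\delta$-dominates every $h_s$, with $\delta\le\xi/8$. Restrict to the line $p=(z,1)$, and take second differences at $s\in\Sigma'$ with step $\xi/2$. The second difference of $h_s$ is $\xi/2$, and that of $\Phi-h_s$ is at least $-2\delta$. So the second difference of $\Phi$ is at least $\xi/4$, and its slope rises by at least $1/2$ across $[s-\xi/2,s+\xi/2]$.

These intervals have disjoint interiors, and the total rise in slope is at most $2\rho$. Hence $\rho\ge|\Sigma'|/4$, and $\kappa(\eta)\ge\min[\xi/8,\eta|\Sigma'|/4]$. Both bounds are $\Theta(\eta^{1/(1+\sigma)})$. □
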